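# Exactly Unbiased Tests for Single-Population Ancestry and the Optimal Order of Their Power Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In the supervised Admixture Model, an individual has predominant ancestry if the largest of its $K$ ancestry proportions exceeds a threshold $\varepsilon>1/2$. Dette, Heinzel, Lange and Pfaffelhuber (2026) test this statement with a constrained bootstrap and prove pointwise asymptotic level and consistency at interior parameters. We determine how far these guarantees can be strengthened for fixed $K$ and $M$ independent markers whose allele frequencies are known, bounded away from zero and carry nondegenerate average information.

For all sufficiently large $M$ we construct a randomized test whose rejection probability is exactly $\alpha$ at the threshold, smaller below it and larger above it, on the whole closed simplex. At every alternative, no unbiased test exceeds its power by more than $C/M$. Away from the boundary of the simplex, no level-$\alpha$ test does. An example shows that no level-$\alpha$ test can improve the order $1/M$.

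We also characterize the marker panels that admit a nontrivial unbiased test. For generic biallelic markers, $\lceil 3K/2\rceil-2$ markers are necessary and sufficient.

## 1 Introduction

The Admixture Model (Pritchard et al., 2000) explains a genome by the proportions that it draws from $K$ reference populations. Forensic applications often need a decision on whether one population accounts for more than a given share $\varepsilon>1/2$. Dette et al. (2026) calibrate this decision with a constrained parametric bootstrap. At each interior parameter, their rejection probability tends to $0$, $\alpha$ or $1$ according as the largest proportion is below, at or above $\varepsilon$.

Their theorem gives no guarantee for a finite number $M$ of markers and no comparison with the best attainable power. It also excludes individuals who have no ancestry from one of the populations, for whom the maximum likelihood estimator has a non-Gaussian limit (Heinzel, 2025). We ask whether the limit $\alpha$ can be replaced by an identity on the closed simplex, and how much power this costs. The textbook route to such an identity conditions on a statistic that eliminates the nuisance parameters. It does not apply to a general panel, for which the model is a curved family of discrete, non-identically distributed observations.

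Three lines of work answer related questions.

*Higher-order asymptotics* describes the accuracy of the constrained bootstrap (Lee and Young, 2005) and identifies $1/n$ as the typical power loss of efficient tests based on $n$ observations (Pfanzagl, 1973; Efron, 1975; Bickel et al., 1981). With nuisance parameters the level remains approximate, and the underlying Edgeworth expansions need smoothness conditions that genotypes can violate.

*Finite-sample tests* can combine a guaranteed level with first-order optimality, in particular for a mean (Romano and Wolf, 2000; Martinez-Taboada and Ramdas, 2026; Zhu and Duchi, 2026). Their aim is an inequality for the level, whereas we require equality and a power loss of the smallest possible order.

*Algebraic methods* produce exactly similar tests (Wijsman, 1958; Linnik, 1968). The closest work is McCormack (2025), who characterizes the multinomial hypotheses that have unbiased tests by separating polynomials. His Example 3 and Theorem 2 already exhibit the threshold $1/2$ for one multinomial sample. Such existence criteria do not control power, and the test obtained by rescaling a separating polynomial may be almost constant.

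We obtain exactness and the optimal order of power loss together, under assumptions (B1) and (B2) below.

- **Theorem 1** gives a strictly unbiased test with power loss $O(1/M)$, without a non-lattice condition.
- **Theorem 2** gives panels on which every level-$\alpha$ test loses at least $c/M$. The bootstrap test can lose $c/\sqrt M$ (Remark 4.1).
- **Theorem 3** decides, for every finite panel, whether a nontrivial unbiased test exists.

Like Wijsman and Linnik, we apply an operator that inserts the polynomial defining the hypothesis as a factor of the expectation. We realize it by leaving out observations, so that it approximates the operator of Stein (1972), and apply it to a corrected solution of Stein's equation. Zhu and Duchi (2026) also use a leave-one-out device, for tests of a mean.

Section 2 fixes the model. Section 3 constructs and analyses the test, Section 4 contains the lower bounds, and Section 5 discusses limitations.

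## 2 The Admixture Model

There are $K\ge2$ populations and $M$ markers with $I\ge2$ alleles each. The frequency $p_{kim}$ of allele $i$ at marker $m$ in population $k$ is known. For $q\in\mathbb R^{K-1}$ put $q'=(q_1,\dots,q_{K-1},1-\sum_{k<K}q_k)$. The parameter space is the closed simplex $\mathcal Q=\{q:\min_kq'_k\ge0\}$. Write
$$
\Delta_{im}=(p_{kim}-p_{Kim})_{k<K},\qquad t_{im}(q)=\langle q',p_{\cdot im}\rangle=p_{Kim}+\langle q,\Delta_{im}\rangle .
$$

**Definition 2.1.** Under $\mathbb P_q$, the genotypes $X_m=(X_{im})_{i\le I}$, $m=1,\dots,M$, are independent with $X_m\sim\mathrm{Multi}(2,(t_{im}(q))_{i\le I})$.

In Section 3 we assume the following, for fixed $\varepsilon_p,\gamma>0$.

- **(B1)** $p_{kim}\ge\varepsilon_p$ for all $k,i,m$.
- **(B2)** The smallest eigenvalue of $M^{-1}\sum_{m,i}\Delta_{im}\Delta_{im}^T$ is at least $\gamma$.

Condition (B1) is assumption (A2) of Dette et al. Their (A3) and (A4) make the matrix in (B2) converge to a positive definite limit, so they imply (B2) for large $M$.

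Positive constants $c,C$ may change from line to line. They, the constants in $O(\cdot)$ and the meaning of "large $M$" depend only on $K,I,\alpha,\varepsilon,\varepsilon_p,\gamma$. In particular, all $O(\cdot)$ bounds hold for every outcome of the data.

## 3 Exact Testing of Single-Population Ancestry

### 3.1 The Hypothesis Test

Let $d_\infty(q)=\max_kq'_k$, $\varepsilon\in(1/2,1)$, $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha)$. We test
$$
H_0:d_\infty\le\varepsilon\qquad\text{against}\qquad H_1:d_\infty>\varepsilon .
$$
A *test* is a $[0,1]$-valued function $\varphi$ of the data, interpreted as the probability of rejecting. It has *level* $\alpha$ if $\mathbb E_q\varphi\le\alpha$ on $H_0$. It is *unbiased* if, in addition, $\mathbb E_q\varphi\ge\alpha$ on $H_1$. We call it *exact* if
$$
\operatorname{sign}(\mathbb E_q\varphi-\alpha)=\operatorname{sign}(d_\infty(q)-\varepsilon)\qquad\text{for all }q\in\mathcal Q .
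$$

The hypotheses are described by the polynomial
$$
\pi(q)=-\prod_{k=1}^K(\varepsilon-q'_k).
$$
On $\mathcal Q$, every component except one largest is at most $1/2$. Hence $\pi$ has the sign of $d_\infty-\varepsilon$, satisfies $|\pi|\ge c|d_\infty-\varepsilon|$, and has nonzero gradient wherever it vanishes.

Fix a closed neighbourhood $\mathcal N$ of $\mathcal Q$ of constant radius, so small that $t_{im}\ge\varepsilon_p/2$ and $\pi^2+|\nabla\pi|^2\ge c$ on $\mathcal N$. Then $\mathbb P_q$ is a probability measure for every $q\in\mathcal N$.

### 3.2 The Algorithm

We first group the markers.

**Lemma 3.1.** *For large $M$, the markers can be partitioned into $n=\lfloor\gamma M/(4K^2)\rfloor$ blocks of at most $C$ markers, such that the data in each block $b$ yield a statistic $U_b\in\mathbb R^{K-1}$ with $|U_b|\le C$ and $\mathbb E_qU_b=q$ for all $q\in\mathcal N$.*

*Proof.* We have $\sum_i|\Delta_{im}|^2\le2K$. After any $nK$ or fewer markers are removed, the remaining sum $\sum\Delta_{im}\Delta_{im}^T$ therefore has smallest eigenvalue at least $\gamma M/2$. For every unit vector $x$, some remaining pair $(i,m)$ then satisfies $\langle x,\Delta_{im}\rangle^2\ge\gamma/(2I)$.

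Choose and remove $K-1$ markers in turn, each time taking $x$ orthogonal to the vectors already chosen. The matrix with these rows $\Delta_{im}^T$ has bounded entries and a determinant bounded away from zero. Let $U_b$ be its inverse applied to the vector with entries $X_{im}/2-p_{Kim}$. Do this $n$ times and distribute the other markers evenly among the blocks. ∎

Fix a smooth function $\varrho:\mathbb R\to[\varepsilon_p/4,2]$ with $\varrho(x)=x$ on $[\varepsilon_p/2,1]$. For $u\in\mathbb R^{K-1}$ define
$$
s_b(u)=\sum_{m\in b}\sum_i\frac{\Delta_{im}(X_{im}-2t_{im}(u))}{\varrho(t_{im}(u))},\qquad
J_b(u)=2\sum_{m\in b}\sum_i\frac{\Delta_{im}\Delta_{im}^T}{\varrho(t_{im}(u))}.
$$
Let $\bar s,\bar J,\bar U$ denote averages over the blocks. The eigenvalues of $\bar J(u)$ lie in $[c,C]$, and
$$
\mathbb E_qs_b(u)=J_b(u)(q-u).\tag{1}
$$
Since $\sum_i\Delta_{im}=0$, the score of block $b$ at $q\in\mathcal N$ is $s_b(q)$. Its covariance matrix is $J_b(q)$.

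Put $r=2K$ and $v(q)=\nabla\pi(q)^T\bar J(q)^{-1}\nabla\pi(q)$. Choose a constant $v_0>0$ with $r^2\pi^2+v\ge2v_0$ on $\mathcal N$, and fix two smooth functions on $\mathbb R$:

- $\sigma_0\ge c$, with $\sigma_0(x)=\sqrt x$ for $x\ge v_0/2$;
- $\chi_0$, with values in $[0,1]$, equal to $0$ for $x\le v_0/2$ and to $1$ for $x\ge v_0$.

The algorithm has one tuning constant $\kappa\ge1$.

**Algorithm 1 (Exact test for single-population ancestry).**

1. *Kernels.* Let $\mathcal I$ be the set of $r$-tuples $\tau=(a_1,b_1,\dots,a_K,b_K)$ of distinct blocks. Define
$$
\eta_{ab}(u)=U_b+\bar J(u)^{-1}\{s_a(u)-J_a(u)(U_b-u)\},\qquad
\xi_\tau(u)=-\prod_{k=1}^K\big(\varepsilon-(\eta_{a_kb_k}(u))'_k\big).
$$
By (1) and independence, $\mathbb E_q\xi_\tau(u)=\pi(q)$ for every fixed $u$.

2. *Weighted statistics.* Attach weights $w\in[0,1]^n$ to the blocks, and regard $\xi_\tau$ as the function $w\mapsto\xi_\tau(n^{-1}\sum_bw_bU_b)$. Write $\partial_b=\partial/\partial w_b$ and
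$$
\partial_\tau=n\sum_{b\in\tau}\partial_b,\qquad
\operatorname{av}[F_\tau]=\frac1{|\mathcal I|}\sum_{\tau\in\mathcal I}F_\tau\prod_{b\in\tau}w_b .
$$
Define the following functions of $w$ and the data:
$$
A=\operatorname{av}[\xi_\tau],\qquad V=\operatorname{av}[\xi_\tau\partial_\tau A],\qquad\sigma=\sigma_0(V),\qquad\chi=\chi_0(V),
$$
$$
B=A/\sigma,\qquad T=\sqrt n\,B,\qquad\Omega=\chi^2/\sigma,
$$
$$
R_0=-\operatorname{av}[\partial_\tau(\xi_\tau\Omega)],\qquad
R_1=\frac\Omega\sigma\operatorname{av}[\xi_\tau\partial_\tau\sigma],\qquad
R_2=\frac\Omega2\operatorname{av}[\xi_\tau(\partial_\tau B)^2].
$$

3. *Stein's equation.* Put $\delta=\kappa/\sqrt n$. Let $H$ be the distribution function with density proportional to
$$
\big(1+(t-z_\delta)^2/\delta^2\big)^{-2}\,\big(1-(t-z_\delta)^2\big)_+^3,
$$
where $z_\delta$ is chosen so that $\int H\,d\Phi=\alpha$. Define
$$
f(t)=\frac1{\Phi'(t)}\int_t^\infty(H-\alpha)\,d\Phi,\qquad f_1=f',\qquad f_2=f+tf_1,\qquad f_3=2f_1+tf_2 .
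$$

4. *Correction.* Set
$$
G=\Big(\Omega+\frac\kappa n\Big)f(T)+\frac1{\sigma\sqrt n}\Big\{(R_0-R_1)f_1(T)+\frac{R_1+R_2}3f_3(T)\Big\}.
$$

5. *Decision.* Let $F^\tau$ be the value of $F$ when the blocks in $\tau$ have weight $0$ and all others have weight $1$. Reject $H_0$ with probability
$$
\varphi=\alpha+\Big(1-\frac{\kappa^2}n\Big)L[G],\qquad\text{where}\quad
L[F]=\frac{\sqrt n}{|\mathcal I|}\sum_{\tau\in\mathcal I}(\xi_\tau F)^\tau .
$$

Exactness will follow from the form of Step 5 and the positivity of $G$. Steps 2–4 are designed to keep $\varphi$ in $[0,1]$ and close to $\mathbf 1\{T>z\}$.

### 3.3 Theoretical Results

We prove four auxiliary results before the main theorem. Outside $L$, statistics are evaluated at $w=(1,\dots,1)$ unless stated otherwise. Until $\kappa$ is fixed in Lemma 3.4, no constant depends on it.

Call a function $F$ of $w$ and the data *regular* if

- (i) $|\partial_{b_1}\cdots\partial_{b_j}F|\le C_jn^{-j}$ on $[0,1]^n$, for all $j\ge0$ and all blocks $b_1,\dots,b_j$;
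- (ii) for every block $b$, the restriction of $F$ to $w_b=0$ does not depend on the data in $b$.

Let $\mathcal Sg(t)=tg(t)-g'(t)$. Let $\|g\|_j$ be the maximum of $|g|,\dots,|g^{(j)}|$ on $[T-Cn^{-1/2},T+Cn^{-1/2}]$. The first lemma shows that $L$ acts approximately as $\mathcal S$.

**Lemma 3.2.** *The functions $A,V,\sigma,\chi,B,\Omega,R_0,R_1,R_2$ are regular, and $|R_j|\le C\chi$ for all $w$. If $g\in C^3(\mathbb R)$, and $F$ is regular and vanishes where $V\le v_0/2$, then*
$$
L[g(T)]=O\big(|Tg(T)|+\|g\|_1\big),\tag{2}
$$
$$
L[Fg(T)]=F\sigma\,\mathcal Sg(T)+O\big(n^{-1/2}(|Tg'(T)|+\|g\|_2)\big),\tag{3}
$$
$$
L[\Omega g(T)]=\chi^2\mathcal Sg(T)+\frac{R_0g(T)+R_1Tg'(T)+R_2g''(T)}{\sqrt n}+O\big(n^{-1}\|g\|_3\big).\tag{4}
$$

*Proof.* Consider the families $(F_\tau)$ that satisfy (i) uniformly in $\tau$ and satisfy (ii) for $b\notin\tau$. This class contains all regular functions. It contains $(\xi_\tau)$, because the $u$-derivatives of $\xi_\tau$ are bounded on bounded sets. It is closed under products, composition with fixed smooth functions, and $\partial_\tau$.

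For such a family, $\operatorname{av}[F_\tau]$ is regular. Property (ii) holds because the terms with $b\in\tau$ vanish at $w_b=0$. For (i), suppose that $l$ of the derivatives fall on $\prod_{b\in\tau}w_b$. The result is zero unless their indices are distinct and belong to $\tau$, which happens for a fraction $O(n^{-l})$ of the tuples. This proves the regularity statements. Since $|\Omega|+|\partial_\tau\Omega|\le C\chi$, we also have $|R_j|\le C\chi$.

For any regular $F$, Taylor's formula gives
$$
(\xi_\tau F)^\tau=\xi_\tau F-n^{-1}\partial_\tau(\xi_\tau F)+O(n^{-2}),\qquad
T^\tau=T-n^{-1/2}\partial_\tau B+O(n^{-3/2}).
$$
Expand $g(T^\tau)$ and use $\sqrt nA=\sigma T$. With $g$ and its derivatives evaluated at $T$, we obtain
$$
L[Fg(T)]=F\sigma Tg-F\operatorname{av}[\xi_\tau\partial_\tau B]g'
+\frac{-\operatorname{av}[\partial_\tau(\xi_\tau F)]g+\frac12F\operatorname{av}[\xi_\tau(\partial_\tau B)^2]g''}{\sqrt n}+O\Big(\frac{\|g\|_3}n\Big).
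$$
Stopping after the first term leaves a remainder $O(\|g\|_1)$, which gives (2). Stopping after the second leaves $O(n^{-1/2}\|g\|_2)$. Finally, where $V\ge v_0/2$ we have $V=\sigma^2$, so that
$$
\operatorname{av}[\xi_\tau\partial_\tau B]=\sigma-\frac T{\sigma\sqrt n}\operatorname{av}[\xi_\tau\partial_\tau\sigma].
$$
This yields (3) and (4). ∎

The next lemma collects the properties of $H$ and $f$. Put $\mu(t)=(1+|t-z|/\delta)^{-3}$.

**Lemma 3.3.** *For all sufficiently small $\delta$, all $t$, and $g\in\{f_1,f_3\}$,*
$$
|H-\mathbf 1\{t>z\}|+\delta H'+\delta^2|H''|\le C\mu,\qquad\mu\le C\min(H,1-H)+C\delta^3,\tag{5}
$$
$$
0<f\le\frac C{1+|t|},\qquad|g|\le Cf,\qquad(1+|t|)|g'|+|g''|\le C(1+\mu/\delta^2),\tag{6}
$$
$$
\mathcal Sf=H-\alpha,\qquad f''=f_2-H',\qquad\mathcal Sf_1=H'-f,\qquad\mathcal Sf_3=(2+t^2)H'-3f_2.\tag{7}
$$

*Proof.* The normalizing factor of the density has order $1/\delta$, and $\int|t-z_\delta|\,dH\le C\delta$. Since $\alpha=\int(1-\Phi)\,dH$, it follows that $|z_\delta-z|\le C\delta$. The first bound in (5) is now read off from the density. For the second, put $x=|t-z_\delta|$. If $x\le1/4$, integrate the density over the points at distance between $x$ and $2x+\delta$ on one side of $z_\delta$. If $x>1/4$, then $\mu\le C\delta^3$.

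Differentiating the definition of $f$ gives $\mathcal Sf=H-\alpha$, and differentiating again gives the next two identities. Hence $f_2'=f_3-tH'$ and $f_3'=3f_2+tf_3-(2+t^2)H'$, which completes (7).

On $[z-2,z+2]$, (5) shows that $f$ is within $C\delta$ of the positive function $\min\{\alpha\Phi,(1-\alpha)(1-\Phi)\}/\Phi'$. Thus $c\le f\le C$ there. The functions $f_1,f_3$ are polynomials in $t,f,H$ that are affine in $(f,H)$, so (6) holds on this interval. Outside it $H$ is constant, $f_j=f^{(j)}$, and
$$
f(t)=(1-\alpha)\int_0^\infty e^{-st-s^2/2}ds\quad(t>z+2),\qquad f(t)=\alpha\int_0^\infty e^{st-s^2/2}ds\quad(t<z-2).
$$
On these ranges $|f^{(j)}(t)|$ has exact order $(1+|t|)^{-j-1}$, which gives (6). ∎

The third lemma is the central step. Because $H$ has polynomial tails, the errors in Lemma 3.2 can be absorbed by the distance of $H$ from $0$ and $1$.

**Lemma 3.4.** *There is a constant $\kappa$ such that, for large $M$, the function $\varphi$ takes values in $[0,1]$, and $\mathbb E_q\varphi-\alpha$ has the sign of $\pi(q)$ for every $q\in\mathcal N$. On the event $V\ge v_0$ we have $T=\sqrt nA/\sqrt V$ and*
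$$
|\varphi-\mathbf 1\{T>z\}|\le\frac Cn+\frac C{(1+\sqrt n|T-z|)^3}.\tag{8}
$$

*Proof.* By Lemma 3.2 and (6), for all weights,
$$
G\ge\big(c\chi^2-C\chi/\sqrt n+\kappa/n\big)f(T),
$$
which is positive if $\kappa$ is large. Neither $G^\tau$ nor the argument $n^{-1}\sum_{b\notin\tau}U_b$ of $\xi_\tau$ depends on the data in $\tau$. Conditioning on the other blocks gives
$$
\mathbb E_qL[G]=\pi(q)\,\frac{\sqrt n}{|\mathcal I|}\sum_\tau\mathbb E_qG^\tau,
$$
which proves the statement about signs.

Next apply (4) to $f$. By (7), the coefficient of $n^{-1/2}$ is
$$
(R_0-R_1)f+(R_1+R_2)f_2-R_2H'.
$$
By (3) and (7), the two correction terms in $G$ contribute to this coefficient
$$
(R_0-R_1)(H'-f)+(R_1+R_2)\big(\tfrac13(2+T^2)H'-f_2\big).
$$
The terms in $f$ and $f_2$ cancel. Since $H'$ has bounded support, the remaining terms contribute $O(n^{-1/2}H'(T))=O(\mu(T)/\kappa)$ to $L[G]$.

As $\delta\ge n^{-1/2}$, the function $\mu$ changes by at most a constant factor on the interval that defines $\|\cdot\|_j$. By (6), the remainders therefore contribute $O(1/n+\mu(T)/\kappa^2)$. By (2), the term $\kappa f(T)/n$ contributes $O(\kappa/n)$. Altogether,
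$$
|\alpha+L[G]-\tilde H|\le C\Big(\frac\kappa n+\frac{\mu(T)}\kappa\Big),\qquad\tilde H=\alpha+\chi^2(H(T)-\alpha).\tag{9}
$$

Since $\tilde H$ lies between $\alpha$ and $H(T)$, (5) implies $\mu(T)\le C\min(\tilde H,1-\tilde H)+C\delta^3$. Take $\kappa$ large, and then $n$ so large that $\delta^3\le1/n$. Now (9) shows that $\alpha+L[G]\in[-C\kappa/n,1+C\kappa/n]$. Consequently
$$
\varphi=(1-\kappa^2/n)(\alpha+L[G])+\alpha\kappa^2/n
$$
lies in $[0,1]$ once $\kappa\min(\alpha,1-\alpha)\ge C$. Fix such a $\kappa$. On $V\ge v_0$ we have $\chi=1$ and $\sigma=\sqrt V$, so (8) follows from (5) and (9). ∎

The last lemma shows that $A$ estimates $\pi(q)$ efficiently.

**Lemma 3.5.** *Let $q\in\mathcal N$ and $\zeta_b=\nabla\pi(q)^T\bar J(q)^{-1}s_b(q)$. There are vectors $W_b$ of bounded dimension, each depending only on the data in block $b$, with $|W_b|\le C$ and $\mathbb E_qW_b=0$, such that $\omega=1+|n^{-1/2}\sum_bW_b|$ satisfies*
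$$
A=\pi(q)+\frac1n\sum_b\zeta_b+O\Big(\frac{\omega^2}n\Big),\qquad V=r^2\pi(q)^2+v(q)+O\Big(\frac\omega{\sqrt n}\Big).\tag{10}
$$
*Moreover $|\sum_b\zeta_b|\le C\sqrt n\,\omega$, $\omega\le C\sqrt n$, and $\mathbb P_q(\omega\ge x)\le Ce^{-cx^2}$ for $x\ge0$.*

*Proof.* Put $\bar\eta(u)=u+\bar J(u)^{-1}\bar s(u)$. Then $\bar\eta(u)=q+n^{-1}\sum_be_b(u)$, where
$$
e_b(u)=\bar J(u)^{-1}\{s_b(u)-J_b(u)(q-u)\}.
$$
By (1), $e_b(u)$ and its derivative $De_b(u)$ are centred for every $u$. Take
$$
W_b=\big(U_b-q,\ e_b(q),\ De_b(q),\ \zeta_b^2-\mathbb E_q\zeta_b^2\big).
$$
The last three assertions follow from $\zeta_b=\nabla\pi(q)^Te_b(q)$, boundedness and Hoeffding's inequality. Taylor's formula gives
$$
\bar\eta(\bar U)=q+\frac1n\sum_be_b(q)+O(\omega^2/n),\qquad D\bar\eta(\bar U)=O(\omega/\sqrt n).\tag{11}
$$

The definition of $\eta_{ab}$ shows that
$$
\frac1n\sum_a\eta_{ab}(u)=\bar\eta(u),\qquad
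\frac1n\sum_b\eta_{ab}(\bar U)=\bar\eta(\bar U)+\bar J(\bar U)^{-1}\{s_a(\bar U)-\bar s(\bar U)\}.\tag{12}
$$
Allowing repeated indices changes an average of bounded terms over tuples by $O(1/n)$, and makes the average of $\xi_\tau$ factorize. Hence $\bar\xi(u)=|\mathcal I|^{-1}\sum_\tau\xi_\tau(u)$ equals $\pi(\bar\eta(u))+O(1/n)$ on bounded sets, and the same holds for the gradients. Since $A=\bar\xi(\bar U)$, (11) proves the first part of (10). It also gives $\nabla\bar\xi(\bar U)=O(\omega/\sqrt n)$.

Let $\bar\xi_b$ be the average of $\xi_\tau(\bar U)$ over the tuples containing $b$. These form a fraction $r/n$ of $\mathcal I$, so
$$
n\partial_bA=r\bar\xi_b+U_b^T\nabla\bar\xi(\bar U),\qquad V=\frac1n\sum_br\bar\xi_b\cdot n\partial_bA .
$$
Sum over the $r$ possible positions of $b$, and use (12) and the product rule. With all functions of $u$ evaluated at $\bar U$,
$$
r\bar\xi_b=r\pi(\bar\eta)+\nabla\pi(\bar\eta)^T\bar J^{-1}(s_b-\bar s)+O(1/n)=r\pi(q)+\zeta_b+O(\omega/\sqrt n).
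$$
Thus $V=n^{-1}\sum_b(r\pi(q)+\zeta_b)^2+O(\omega/\sqrt n)$. The second part of (10) follows because $n^{-1}\sum_b\mathbb E_q\zeta_b^2=v(q)$. ∎

**Theorem 1.** *Let $\varepsilon\in(1/2,1)$ and $\alpha\in(0,1)$. There are constants $\kappa,M_0,C$, depending only on $K,I,\alpha,\varepsilon,\varepsilon_p,\gamma$, such that for every $M\ge M_0$ and every panel satisfying (B1) and (B2), Algorithm 1 defines a test $\varphi$ with the following properties.*

*(a) The test is exact on the closed simplex $\mathcal Q$.*

*(b) If $q\in\mathcal Q$ and $|d_\infty(q)-\varepsilon|\ge CM^{-1/2}\log M$, then $|\mathbb E_q\varphi-\mathbf 1\{d_\infty(q)>\varepsilon\}|\le C/M$.*

*(c) For every $q\in\mathcal Q$ with $d_\infty(q)>\varepsilon$ and every unbiased level-$\alpha$ test $\psi$,*
$$
\mathbb E_q\psi\le\mathbb E_q\varphi+C/M .
$$
*If $\min_kq'_k\ge CM^{-1/2}\log M$, this inequality holds for every level-$\alpha$ test $\psi$.*

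**Proof of part (a).** This is contained in Lemma 3.4.

**Proof of part (b).** Since $n$ has order $M$, it suffices to consider $|d_\infty(q)-\varepsilon|\ge n^{-1/2}\log n$. Then $\sqrt n|\pi(q)|\ge c\log n$, while Lemma 3.5 gives $\sqrt n(A-\pi(q))=O(\omega)$. For a small constant $c_1$, the event $\omega\le c_1\log n$ has probability at least $1-C/n$. On this event $v_0\le V\le C$, the statistic $T$ has the sign of $\pi(q)$, and $|T|\ge c\log n$. The assertion follows from (8).

**Proof of part (c).** By the preceding paragraph, we may assume that $\theta=q'_k-\varepsilon$ lies in $(0,n^{-1/2}\log n]$ for some $k$. We compare $\varphi$ with a Neyman–Pearson test in three steps.

**Claim 1.** *There is $q_0\in\mathcal N$ with $q'_{0,k}=\varepsilon$ such that*
$$
q=q_0+\frac h{\sqrt n}\,x_0,\qquad x_0=\frac{\bar J(q_0)^{-1}\nabla\pi(q_0)}{\sqrt{v(q_0)}},\qquad0<h\le C\log n .
$$
*Every test $\psi$ admitted in (c) satisfies $\mathbb E_{q_0}\psi\le\alpha$.*

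*Proof of Claim 1.* Let $\ell$ be the gradient of the affine map $u\mapsto u'_k$. The continuous map
$$
u\mapsto q-\theta\,\frac{\bar J(u)^{-1}\ell}{\ell^T\bar J(u)^{-1}\ell}
$$
sends the ball of radius $C\theta$ about $q$ into itself. By Brouwer's theorem it has a fixed point $q_0$. This point satisfies $q'_{0,k}=\varepsilon$, and $\nabla\pi(q_0)$ is a positive multiple of $\ell$. The representation of $q$ follows.

The power function of a test is a polynomial. If $\psi$ is unbiased, continuity forces this polynomial to equal $\alpha$ on a relatively open part of the hyperplane $u'_k=\varepsilon$. It then equals $\alpha$ on the whole hyperplane, and so at $q_0$, even if $q_0\notin\mathcal Q$. If $\min_jq'_j\ge CM^{-1/2}\log M$, then $q_0$ belongs to $\mathcal Q$ and satisfies $H_0$. △

From now on, $\mathbb P_0$ and $\mathbb E_0$ refer to $q_0$, and Lemma 3.5 is applied at $q_0$. Put
$$
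Z=\frac1{\sqrt{nv(q_0)}}\sum_b\zeta_b,\qquad Y=\frac1n\sum_{m,i}X_{im}\frac{\langle x_0,\Delta_{im}\rangle^2}{t_{im}(q_0)^2}.
$$
Then $\mathbb E_0Z=0$ and $\mathbb E_0Z^2=\mathbb E_0Y=1$. Append to $W_b$ the centred contribution of block $b$ to $nY$. Lemma 3.5 remains valid, and $|Y-1|\le\omega/\sqrt n$.

The log-likelihood ratio of $q$ to $q_0$ is $\Lambda=hZ-h^2Y/2+O(h^3/\sqrt n)$. Hence
$$
T^*:=\Lambda/h+h/2=Z+O\big((1+h^2)\omega/\sqrt n\big).\tag{13}
$$
Let $\varphi^*$ be the Neyman–Pearson test of size $\alpha$ for $q_0$ against $q$. It equals $1$ for $T^*>z^*$ and $0$ for $T^*<z^*$, for some $z^*$. By Claim 1, $\mathbb E_q\psi\le\mathbb E_q\varphi^*$.

**Claim 2.** *For all $y\in\mathbb R$ and $x\ge0$,*
$$
\mathbb P_0\big(\sqrt nZ\in[y,y+1],\ \omega\ge x\big)\le Cn^{-1/2}e^{-cx^2}.\tag{14}
$$
*Moreover, $|z^*-z|\le C(1+h^2)/\sqrt n$.*

*Proof of Claim 2.* The summands of $Z$ are $O(n^{-1/2})$, so the blocks can be split into two groups that each carry at least a third of its variance. If $\omega\ge x$, the sum of the $n^{-1/2}W_b$ over one of the groups has norm at least $(x-1)/2$. This has probability at most $Ce^{-cx^2}$. Conditionally on that group, the Berry–Esseen theorem for the other group bounds the probability of $\sqrt nZ\in[y,y+1]$ by $Cn^{-1/2}$. This proves (14).

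Summing (14) over unit intervals for $\omega$ and $\sqrt nZ$ gives, for every $y$,
$$
\mathbb P_0\big(\sqrt n|Z-y|\le C(1+h^2)\omega\big)\le C(1+h^2)/\sqrt n .
$$
By (13) and the Berry–Esseen theorem, the distribution function of $T^*$ is therefore uniformly within $C(1+h^2)/\sqrt n$ of $\Phi$. The bound on $z^*$ follows. △

**Claim 3.** $\mathbb E_q(\varphi^*-\varphi)\le C/n$.

*Proof of Claim 3.* Put $\lambda=hz^*-h^2/2$, so that $e^\lambda\le C$. Both tests have expectation exactly $\alpha$ under $q_0$. As in Bickel et al. (1981), we can therefore write
$$
\mathbb E_q(\varphi^*-\varphi)=\mathbb E_0\big[(\varphi^*-\varphi)(e^\Lambda-e^\lambda)\big].\tag{15}
$$
Under $\mathbb P_q$, the mean of $n^{-1/2}\sum_bW_b$ is $O(\log n)$. By Hoeffding's inequality, the event $\omega>\log^2n$ has probability $O(1/n)$ under both $q$ and $q_0$. It contributes $O(1/n)$ to (15).

On the complement, (10) gives $V\ge v_0$ and $T=Z+O(\omega^2/\sqrt n)$. Put $D=\sqrt n(Z-z)$. By (13) and Claim 2, both $\sqrt n(T-z)$ and $\sqrt n(T^*-z^*)$ are within $\Xi=C(1+h^2)\omega^2\ge1$ of $D$. If $|D|>2\Xi$, both have the sign of $D$ and absolute value at least $|D|/2$. Hence (8) gives
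$$
|\varphi^*-\varphi|\le C/n+C(1+|D|/\Xi)^{-3},\tag{16}
$$
a bound that is trivial for $|D|\le2\Xi$.

The first term in (16) contributes $O(1/n)$ to (15), because $\mathbb E_0|e^\Lambda-e^\lambda|\le C$. So does the second term on the event $|Z-z|>1$, where $|D|/\Xi\ge c\sqrt n/\log^6n$. On the event $|Z-z|\le1$ we have $T^*,z^*\le z+2$, and thus
$$
|e^\Lambda-e^\lambda|\le he^{h(z+2)-h^2/2}\,\frac{|D|+\Xi}{\sqrt n}.
$$
Since $(|D|+\Xi)(1+|D|/\Xi)^{-3}\le\Xi^3(1+|D|)^{-2}$, the remaining contribution is at most
$$
\frac C{\sqrt n}\,h(1+h^2)^3e^{h(z+2)-h^2/2}\ \mathbb E_0\frac{\omega^6}{(1+|D|)^2}.
$$
The function of $h$ is bounded. Summing (14) over unit intervals shows that the expectation is $O(n^{-1/2})$. △

Claims 1 and 3 prove (c). ∎

**Remark 3.6 (Randomization).** There is a nonrandomized level-$\alpha$ test whose power function is uniformly within $Ce^{-cM}$ of that of $\varphi$. Indeed, power functions lie in a space of polynomials of dimension at most $(2M+1)^{K-1}$. The tests with the same power function as $\varphi$ form a polytope, and a vertex of this polytope has at most that many values outside $\{0,1\}$. Round these values down. By (B1), each outcome has probability at most $e^{-cM}$. The resulting test still satisfies (b) and (c).

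## 4 Limits to Further Improvement

### 4.1 A Lower Bound for the Power Loss

A loss of order $1/M$ is what statistical curvature suggests (Efron, 1975). We verify it directly in a discrete example, for all tests of level $\alpha$.

**Theorem 2.** *Let $K\ge2$, $\varepsilon\in(1/2,1)$ and $\alpha\in(0,1)$. There is a sequence of triallelic markers, satisfying (B1) and (B2) for large $M$, with the following property. There are alternatives $q^{(1)}_M,q^{(2)}_M$ converging to an interior point of $\mathcal Q$, and level-$\alpha$ tests $\psi_1,\psi_2$, such that for large $M$ every level-$\alpha$ test $\varphi$ satisfies*
$$
\max_{j=1,2}\ \mathbb E_{q^{(j)}_M}(\psi_j-\varphi)\ge c/M .
$$

*Proof.* Put $(g_1,g_2,g_3)=(1,0,-1)$. Let the markers cycle through the types $l=1,\dots,K-1$, with
$$
p_{kim}=\tfrac13+\tfrac{g_i}6\big(\mathbf 1\{k=1\}-\varepsilon\big)\quad(l=1),\qquad
p_{kim}=\tfrac13+\tfrac{g_i}6\big(\mathbf 1\{k=l\}-\mathbf 1\{k=K\}\big)\quad(l\ge2).
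$$
All frequencies are at least $1/6$. The allele probabilities of one cycle determine $q$, so (B2) holds for large $M$.

Consider the parameters with $q'_1=\varepsilon+2\theta$ and all other components equal. On this line only the markers of type 1 are informative. Their $N\asymp M$ allele copies are independent with probabilities $(1+\theta,1,1-\theta)/3$. Let $N_i$ count allele $i$ among them, and put $S=N_1-N_3$ and $Q=N_1+N_3$. The likelihood ratio with respect to $\theta=0$ is
$$
\exp\{\operatorname{artanh}(\theta)(S-\beta(\theta)Q)\},\qquad
\beta(\theta)=-\frac{\log(1-\theta^2)}{2\operatorname{artanh}\theta}=\frac\theta2+O(\theta^3).
$$

Let $q^{(j)}_M$ correspond to $\theta_j=j/\sqrt N$. Denote its likelihood ratio by $\mathcal L_j$, and let $\psi_j$ be the Neyman–Pearson test of size $\alpha$ with critical value $\lambda_j$ and constant randomization on $\mathcal L_j=\lambda_j$. The statistic $\log\mathcal L_j$ is a sum of independent terms whose laws depend only on $q'_1$ and increase stochastically in it. Hence $\psi_j$ has level $\alpha$ on all of $H_0$.

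The test $\psi_j$ rejects above the line $S=y_j(Q):=\beta(\theta_j)Q+c_j$ and accepts below it. The central limit theorem gives $c_j=O(\sqrt N)$, so $c\le\lambda_j\le C$. With $\mathbb E_0$ referring to $\theta=0$, every level-$\alpha$ test satisfies
$$
\mathbb E_{q^{(j)}_M}(\psi_j-\varphi)\ge\mathbb E_0\big[(\psi_j-\varphi)(\mathcal L_j-\lambda_j)\big]
=\mathbb E_0\big[|\psi_j-\varphi|\,|\mathcal L_j-\lambda_j|\big].\tag{17}
$$

Let $\mathcal E$ be the event that $S$ lies between $y_1(Q)$ and $y_2(Q)$, at distance at least $1$ from both. On $\mathcal E$ we have $|\psi_1-\varphi|+|\psi_2-\varphi|=1$ and $|\mathcal L_j-\lambda_j|\ge c/\sqrt N$. By (17), it remains to show that $\mathbb P_0(\mathcal E)\ge c/\sqrt N$.

The affine function $y_2-y_1$ has slope $(1+o(1))/(2\sqrt N)$. Whatever its intercept, $|y_2(Q)-y_1(Q)|\ge4$ holds throughout at least one of the two events $\pm(Q-2N/3)\in[9\sqrt N,10\sqrt N]$. Each has probability at least $c$, because $Q\sim\mathrm{Bin}(N,2/3)$.

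For every such $Q$, some integer $s$ of the same parity as $Q$, with $|s|\le C\sqrt N$, meets the condition defining $\mathcal E$. Given $Q$, the variable $S$ is a sum of $Q$ independent fair signs. Stirling's formula gives $\mathbb P_0(S=s\mid Q)\ge c/\sqrt N$, as required. ∎

**Remark 4.1 (The bootstrap test can lose $M^{-1/2}$).** Let $K=I=2$ and $\alpha<1/2$. Take identical markers with $p_{11m}>p_{21m}$ and $t_{1m}(\varepsilon)=1/4$, and let $N_1$ be the total count of allele 1. Consider the test of Dette et al. with the exact bootstrap quantile, and let $\hat q$ be the maximum likelihood estimator.

If $\hat q\in[1-\varepsilon,\varepsilon]$, the bootstrap count is binomial with integer mean $N_1$. Its median is then $N_1$, so the test does not reject. If $\hat q>\varepsilon$, the critical value is deterministic. Near $q=\varepsilon$, apart from an event of exponentially small probability, the test is thus $\mathbf 1\{N_1>k_M\}$ for an integer $k_M$ with $\mathbb P_\varepsilon(N_1>k_M)\le\alpha$.

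The lattice Edgeworth expansion (Esseen, 1945) gives, for integers $k=y_M+O(1)$,
$$
\mathbb P_\varepsilon(N_1>k)=\alpha-\frac{\Phi'(z)(k-y_M)}{\sqrt{3M/8}}+o(M^{-1/2}),\qquad y_M=\frac M2+z\sqrt{\frac{3M}8}+\text{const}.
$$
Since $y_{M+1}-y_M\to1/2$, at least one of any two consecutive large $M$ has $\operatorname{dist}(y_M,\mathbb Z)\ge1/5$. For these $M$, monotonicity in $k$ gives $\mathbb P_\varepsilon(N_1>k_M)\le\alpha-cM^{-1/2}$. The randomized binomial test spends the missing level on outcomes where the likelihood ratio of $\varepsilon+M^{-1/2}$ to $\varepsilon$ is at least $c$. Its power at that alternative is therefore larger by at least $cM^{-1/2}$.

### 4.2 The Threshold and the Number of Markers

We now drop (B1) and (B2) and allow any $M\ge1$ and any $\varepsilon\in(1/K,1)$. A *contrast* is a vector $x\in\mathbb R^K$ with $\sum_kx_k=0$. Marker $m$ *detects* $x$ if $\langle x,p_{\cdot im}\rangle\ne0$ for some $i$.

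We use the following result of Conca and Herzog (2003, Section 3). If $\mathfrak a_1,\dots,\mathfrak a_d$ are ideals of $\mathbb R[x_1,\dots,x_K]$ generated by linear forms, then
$$
\mathfrak a_1\cdots\mathfrak a_d=\bigcap_{\emptyset\ne E\subseteq\{1,\dots,d\}}\Big(\sum_{j\in E}\mathfrak a_j\Big)^{|E|}.\tag{18}
$$

**Theorem 3.** *For every panel, every $\varepsilon\in(1/K,1)$ and every $\alpha\in(0,1)$, the following are equivalent.*

*(a) Some unbiased level-$\alpha$ test has a nonconstant power function.*

*(b) An exact test exists.*

*(c) $\varepsilon\ge1/2$, and every contrast $x$ satisfies*
$$
\#\{k:x_k\ne0\}\le2\,\#\{m:m\text{ detects }x\}.\tag{19}
$$

The obstruction below $1/2$ is that of Lehmann (1952) and McCormack (2025). The new part is the condition (19) on heterogeneous markers.

*Proof.* Clearly (b) implies (a).

Assume (a), and let $P(q)=\mathbb E_q\varphi-\alpha$, a nonzero polynomial. Fix $k$ and consider the point with $q'_k=\varepsilon$ and all other components equal. Near this point, $P\le0$ on one side of the hyperplane $q'_k=\varepsilon$ and $P\ge0$ on the other. Hence $q'_k-\varepsilon$ divides $P$ with odd multiplicity. The $K$ hyperplanes are distinct, so $\pi$ divides $P$.

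If $\varepsilon<1/2$, then $K\ge3$, and a relatively open part of the hyperplane $q'_2=\varepsilon$ lies in the interior of $\mathcal Q\cap\{q'_1>\varepsilon\}$. The polynomial $P$ changes sign at a generic point of this part, which contradicts unbiasedness. Thus $\varepsilon\ge1/2$.

Now restrict $P$ to a line on which $q'$ moves in direction $x$ and $P$ does not vanish identically. Each marker that detects $x$ contributes degree at most two to the likelihood, and the other markers contribute degree zero. The restriction of $\pi$ has degree $\#\{k:x_k\neq0\}$. This proves (19).

Assume (c). A contrast with full support shows that $K\le2M$. Put $s(x)=\sum_kx_k$ and
$$
F(x)=-s(x)^{2M-K}\prod_{k=1}^K(\varepsilon s(x)-x_k),
$$
so that $F(q')=\pi(q)$. For each of the $2M$ allele copies $j$, let $\mathfrak a_j$ be generated by the forms $\langle x,p_{\cdot im}\rangle$, $i\le I$, of its marker. Each $\mathfrak a_j$ contains $s$.

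Fix a nonempty set $E$ of copies and put $\mathfrak a_E=\sum_{j\in E}\mathfrak a_j$. A generic common zero of $\mathfrak a_E$ is a contrast whose $k$-th coordinate is nonzero exactly when the form $x_k$ is not in $\mathfrak a_E$. A marker that detects this contrast has both copies outside $E$. By (19), at most $2M-|E|$ of the $2M$ linear factors of $F$ lie outside $\mathfrak a_E$. Hence $F\in\mathfrak a_E^{|E|}$.

By (18), $F\in\mathfrak a_1\cdots\mathfrak a_{2M}$. Being homogeneous of degree $2M$, it is a linear combination of products containing one generator for each copy. At $x=q'$, these products are constant multiples of the probabilities of the outcomes. So there is a statistic $\hat\pi$ with $\mathbb E_q\hat\pi=\pi(q)$. For $\varepsilon\ge1/2$, $\pi$ has the sign of $d_\infty-\varepsilon$ on $\mathcal Q$. Thus $\alpha+t\hat\pi$ is an exact test for small $t>0$. ∎

**Corollary 4.2.** *Let $\varepsilon\in[1/2,1)$ with $\varepsilon>1/K$. For Lebesgue-almost every panel, an exact test exists if and only if*
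$$
M\ge\Big\lceil\frac K2\Big\rceil+\Big\lfloor\frac{K-2}{I-1}\Big\rfloor .
$$

*Proof.* Put $j=\lfloor(K-2)/(I-1)\rfloor$. Escaping detection by one marker imposes $I-1$ generic linear conditions on the $(K-1)$-dimensional space of contrasts. For almost every panel, no nonzero contrast escapes $j+1$ markers, while some contrast with full support escapes $\min(j,M)$ markers. So (19) is equivalent to $K\le2(M-j)$. ∎

For biallelic markers the bound is $\lceil3K/2\rceil-2$. With five populations, four generic SNPs identify $q$, but a nontrivial unbiased test needs six.

## 5 Discussion

Under the assumptions that Dette et al. (2026) place on the markers, the asymptotic level statement can be replaced by an identity that holds on the closed simplex for every sufficiently large panel. The resulting power loss is $O(1/M)$. In the worst case over panels, no level-$\alpha$ test achieves a smaller order, whether or not it is unbiased.

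Algorithm 1 shows what is attainable and is not proposed for routine use. As written, it sums over about $n^{2K}$ tuples, and we have not evaluated $\kappa$, $M_0$ or $C$ numerically. Near the boundary of the simplex, our power comparison covers only unbiased competitors. At $\varepsilon=1/2$, Theorem 3 gives existence but no power guarantee.

The best constant in front of $1/M$ remains open. The construction also relies on known allele frequencies and independent markers, since both enter the identity $\mathbb E_q\xi_\tau(u)=\pi(q)$.
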